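# Sharp Error Bounds for Sequential Monte Carlo Methods with Population-Dependent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential Monte Carlo (SMC) algorithms often build their importance kernels and Markov chain Monte Carlo (MCMC) kernels from their own particles. Crisan & Doucet (2000) bounded the mean square error with $N$ particles at time $t$ by $c_t/N$. Their constant grows with the strength of the adaptation, and their proof does not cover MCMC kernels that depend on the population.

We consider algorithms with bounded weights, kernels that are exact for every frozen population, and multinomial or similarly stable selection. We bound the mean square error by $c_t(N^{-1}+\Delta_t^2)$, where $c_t$ does not depend on the adaptation and $\Delta_t$ measures the effect on the kernels, in total variation, of replacing one particle. Examples attain this bound up to a factor depending only on $t$. If $\Delta_t=o(N^{-1/2})$, the kernels converge and selection is multinomial, a central limit theorem holds with the variance of the limiting non-adaptive algorithm. Applications include ensemble moves and Metropolis–Hastings moves based on a kernel density estimate with shrinking bandwidth.

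**Keywords:** Adaptive algorithms, Algorithmic stability, Markov chain Monte Carlo, Particle filters, Sequential Monte Carlo.

## 1 Introduction

SMC methods approximate a sequence of posterior distributions by alternating importance sampling, selection and MCMC steps (Gilks & Berzuini, 2001). Good kernels for these steps require knowledge of the posterior, and the particles are the obvious source of it. The same sample is then used both to choose a kernel and to integrate against it. We ask how much accuracy this costs.

For kernels fixed in advance, error bounds and limit theorems are well established (Chopin, 2004; Del Moral, 2004); see Del Moral, Gerber & Jasra (2026) for recent results on their dependence on time. Crisan & Doucet (2000) let the importance kernel depend on the empirical measure, under Lipschitz conditions stated through linear functionals of that measure. In their bound, the Lipschitz constants multiply the leading term $1/N$. Del Moral & Rio (2011) obtain concentration inequalities for mean field models, using related conditions and a first-order expansion.

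The closest work is that of Beskos, Jasra, Kantas & Thiery (2016). For kernels that depend smoothly on finitely many empirical averages, they prove that adaptation leaves the asymptotic variance unchanged. Arbel, Matthews & Doucet (2021) give limit theorems for fitted parametric transport maps, and Clarté, Diez & Feydy (2022) study mean field limits of Metropolis–Hastings samplers with collective proposals.

Our aim is to determine the worst-case cost of adaptation for finite $N$. The main features of the results are as follows.

- We only control the change in a kernel, in total variation, when one particle is replaced. The error bounds need no differentiability, finite-dimensional parameter or limiting kernel.
- If this change is at most $\lambda_n/N$ at stage $n$, the mean square error on path space is at most
$$c_t\Big(\frac1N+\frac{\prod_n(1+\lambda_n)^2}{N^2}\Big),$$
with $c_t$ independent of the $\lambda_n$. Adaptation thus enters only at second order, and the $\lambda_n$ may grow with $N$. The second term, including its product form, cannot be improved.
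- A finer bound separates the largest effect of one particle from its total effect on the population. For a move based on a defensive box-kernel density estimate with bandwidth $h$ in dimension $d$, it gives $O(N^{-1}+(Nh^d)^{-2})$.
- Under the additional conditions of Theorem 2, we obtain almost sure convergence without a Feller assumption, and a central limit theorem that covers nonparametric adaptation.

Like Crisan and Doucet, we assume bounded weights. Two of our hypotheses are stronger than theirs. Each kernel must be exact for every frozen population, and selection must use independent draws whose probabilities are Lipschitz in the weights. Theorem 3(b) shows that their selection condition would not suffice in our setting.

The method comes from the theory of uniformly stable learning algorithms (Bousquet & Elisseeff, 2002). Our one-step estimate adapts inequalities for independent samples due to Feldman & Vondrák (2018) and Bousquet, Klochkov & Zhivotovskiy (2020). We carry these inequalities through an interacting particle system, in which the relevant test functions depend on later generations.

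Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 applies them. Proofs are collected in the Appendix.

## 2 Problem Statement

Let the signal have initial law $\pi_0$, transition kernels $k_t$ and likelihoods $g_t$. The kernels and likelihoods may depend on the whole past. The observations are fixed throughout, so expectations refer only to the randomness of the algorithm. Writing $(\mu,f)=\int f\,d\mu$, the posterior $\pi_t$ on the path space $E_t=(\mathbb R^{n_x})^{t+1}$ satisfies
$$(\pi_t,f)=C_t^{-1}\,(\pi_{t-1},k_t(g_tf)),$$
where $C_t$ is a normalizing constant. The proofs apply equally to any sequence of probability measures $\pi_t$ on Polish spaces $E_t$.

We write $\|f\|$ for the supremum norm of a function and $\|\mu\|=\sup_{\|f\|\le1}|(\mu,f)|$ for the total variation norm of a measure. The $L^p$ norm of a random variable is $\|\cdot\|_p$. All functions and kernels are jointly measurable in their arguments, and $N\ge2$.

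## 3 A Sequential Monte Carlo Method

### 3.1 Algorithm

A *population* is an ordered list of $N$ particles. The *history* $H$ is the list of all populations generated before the current step. The kernels below may depend on $N$, and are defined for every list $H$ of the appropriate length.

**Step 0: Initialization.** Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$.

At each time $t\ge1$, perform the following steps. Within a step, the draws are conditionally independent over $i$.

**Step 1: Importance sampling.** Draw $\tilde x_t^i\sim\Xi_t^H(x_{t-1}^i,\cdot)$ in $E_t$, and compute normalized weights $w_i\propto G_t^H(\tilde x_t^i)$. Use equal weights if all these values vanish.

**Step 2: Selection.** Set $\ddot x_t^i=\tilde x_t^j$ with probability $S_{ij}(w)$, where $S(w)$ is a stochastic matrix with $\sum_iS_{ij}(w)=Nw_j$.

**Step 3: MCMC.** Draw $x_t^i\sim K_t^H(\ddot x_t^i,\cdot)$, and set $\pi_t^N=N^{-1}\sum_i\delta_{x_t^i}$.

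We denote the weighted importance kernel by
$$Q_t^H(x,dy)=\Xi_t^H(x,dy)\,G_t^H(y).$$

### 3.2 Implementation Issues

**Importance sampling step.** The function $G_t^H$ is the density of $\pi_t$ with respect to $\pi_{t-1}\Xi_t^H$, and is needed only up to a constant. If $\Xi_t^H$ merely extends the path, then $G_t^H=C_t^{-1}g_t\,dk_t/d\Xi_t^H$ is the usual weight.

**Selection step.** The matrix description follows Webber (2019). Multinomial selection is the case $S_{ij}=w_j$. Another example is maximal coupling selection. It keeps particle $i$ with probability $\min(1,Nw_i)$, and otherwise draws a replacement with probabilities proportional to $(Nw_j-1)^+$.

**MCMC step.** Crisan and Doucet allow any population-dependent move that returns a $\pi_t$-distributed particle when the input population has law $\pi_t^{\otimes N}$. This is not sufficient for convergence.

To see this, let $\pi_t$ have no atoms. Consider the move that does nothing when the particles are distinct, and otherwise sends them all to one fixed point. It meets their condition, yet multinomial selection creates a tie with probability at least $1-N!/N^N$. The gap is in their Lemma 4, which applies a bound for deterministic test functions to the random function $K_tf$. Our analysis is built to handle such random functions.

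## 4 Convergence Study

Fix a horizon $t$ and number the stages of the algorithm from $0$ to $3t$. Stages $3s-2$, $3s-1$ and $3s$ are Steps 1, 2 and 3 at time $s$. Let $Z_n$ be the population produced at stage $n$, and let $H_n=(Z_0,\dots,Z_n)$. For two histories of equal length, $\#(H,H')$ is the number of particles at which they differ.

### 4.1 Bounds for mean square errors

At an MCMC stage $n=3s$, put $T_n^H(x)=K_s^H(x,\cdot)$. At an importance stage $n=3s-2$, let $T_n^H(x)$ be the pair $(\Xi_s^H(x,\cdot),Q_s^H(x,\cdot))$. The norm of a pair is the sum of the two norms.

**Assumptions.**

1. *Exactness and bounded weights.* There is $B\ge1$ such that, for all $1\le s\le t$ and all $H$,
$$0\le G_s^H\le B,\qquad \pi_{s-1}Q_s^H=\pi_s,\qquad \pi_sK_s^H=\pi_s .$$

2. *Dependence on the population.* For each importance or MCMC stage $n$ there are a *sensitivity* $\varepsilon_n\ge0$ and an *influence* $\kappa_n\ge1$ with the following property. If $\#(H,H')=1$, and $(x^i)$ and $(x'^i)$ are the last populations of $H$ and $H'$, then
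$$\sup_x\|T_n^H(x)-T_n^{H'}(x)\|\le\varepsilon_n,\qquad \sum_{i=1}^N\|T_n^H(x^i)-T_n^{H'}(x'^i)\|\le\kappa_n. \tag{1}$$

3. *Selection scheme.* There is $L$ such that, for all probability vectors $w,w'$,
$$\sum_{i,j}|S_{ij}(w)-S_{ij}(w')|\le LN\sum_j|w_j-w_j'|.$$

Multinomial selection satisfies Assumption 3 with $L=1$, and maximal coupling selection with $L=2$. At selection stages we set $\varepsilon_n=0$ and $\kappa_n=1$. Define
$$\Delta_t=\sum_{n=1}^{3t}\varepsilon_n\prod_{m=1}^{n-1}\kappa_m .$$

The first inequality in (1) implies the second with $\kappa_n=N\varepsilon_n+2+2B$. A non-adaptive stage has $\varepsilon_n=0$. Conditions (10) and (11) of Crisan & Doucet (2000) give $\varepsilon_n=O(1/N)$. By changing one particle at a time, (1) extends to arbitrary $H,H'$, with both right-hand sides multiplied by $\#(H,H')$.

In what follows, $p\ge2$, and $C$ denotes constants depending only on $t,B,L,p$. Put
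$$r_2=N^{-1/2}+\Delta_t,\qquad r_p=N^{-1/2}+\Delta_t\log N\quad(p>2).$$

The lemmas concern an auxiliary *protected* algorithm. Let $\bar G_s$ be the average of the values $G_s^H(\tilde x_s^i)$. The protected algorithm uses the weights
$$w_i\propto G_s^H(\tilde x_s^i)+(1/2-\bar G_s)^+ .$$
It agrees with the original algorithm as long as $\bar G_s\ge1/2$.

For complete histories $H=H_{3t}$ and $H'=H'_{3t}$, let
$$D(H,H')=\sum_{n=1}^{3t}\varepsilon_n\,\#(H_{n-1},H'_{n-1}).$$
Call a function $\psi(H;x)$ *$M$-stable* if
$$|\psi|\le M,\qquad \|\psi(H;\cdot)-\psi(H';\cdot)\|\le M\,D(H,H')\quad\text{for all }H,H'.$$
In an integral $(\mu,\psi)$, the argument $H$ is the realized complete history. A test function at stage $n$ may therefore depend on later stages.

Finally, let $\eta_n=N^{-1}\sum_i\gamma_n(Z_n^i)\delta_{Z_n^i}$, where $\gamma_n=G_s^{H_{n-1}}$ if $n=3s-2$, and $\gamma_n=1$ otherwise. Let $m_n=E[\eta_n\mid H_{n-1}]$ be its conditional mean measure, with $m_0=\pi_0$.

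The three lemmas control, in turn, the spread of a one-particle perturbation, the error of one stage, and the accumulated error. Each holds for the protected algorithm under Assumptions 1–3.

**Lemma 1.** *Fix a stage $n$, a history $H_{n-1}$ (empty if $n=0$), and two populations $z^+,z^-$ for stage $n$. For $\sigma\in\{+,-\}^N$, let $z^\sigma=(z_i^{\sigma_i})_{i\le N}$. The $2^N$ complete runs $H^\sigma$ started from $(H_{n-1},z^\sigma)$ can be constructed jointly so that*
$$\|D(H^\sigma,H^{\sigma'})\|_p\le C\Delta_t$$
*whenever $\sigma$ and $\sigma'$ differ in one coordinate.*

**Lemma 2.** *For every stage $n$ and every 1-stable $\psi$, we have $\|(\eta_n-m_n,\psi)\|_p\le Cr_p$. Moreover,*
$$\|(\eta_n-m_n,\psi)\|_2\le CN^{-1/2}E\big[(\eta_n+m_n,\psi^2)\big]^{1/2}+C\Delta_t. \tag{2}$$

**Lemma 3.** *If stage $n$ takes place at time $s$, then $\|(\eta_n-\pi_s,\psi)\|_p\le Cr_p$ for every 1-stable $\psi$.*

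Returning to the original algorithm gives the main result.

**Theorem 1.** *Under Assumptions 1–3, there is $c_t$, depending only on $t,B,L$, such that for every bounded measurable $f$ on $E_t$,*
$$E\Big[\big((\pi_t^N,f)-(\pi_t,f)\big)^2\Big]\le c_t\|f\|^2\Big(\frac1N+\Delta_t^2\Big).$$
*For $p>2$, the $L^p$ error is at most $C\|f\|(N^{-1/2}+\Delta_t\log N)$. If $\varepsilon_n\le\lambda_n/N$ for all $n$, both bounds hold with $\Delta_t$ replaced by $N^{-1}\prod_{n=1}^{3t}(1+\lambda_n)$.*

### 4.2 Convergence of empirical measures

Now let $N\to\infty$, with $t$, $B$ and $L$ fixed. We write $G_s,Q_s,K_s$ for the weight functions and kernels realized in the run with $N$ particles.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) Let $\Delta_t=O(N^{-\alpha})$ for some $\alpha>0$. Then $(\pi_t^N,f)\to(\pi_t,f)$ almost surely for each bounded measurable $f$, and $\pi_t^N\to\pi_t$ weakly almost surely. This holds for any joint law of the runs.*

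*(b) Let selection be multinomial and let $\sqrt N\Delta_t\to0$. Suppose there is a non-adaptive algorithm $(G_s^*,Q_s^*,K_s^*)$, independent of $N$ and satisfying Assumption 1, such that for all $1\le s\le t$ and all bounded measurable $\varphi$,*
$$(\pi_s,|G_s-G_s^*|)+(\pi_{s-1},|Q_s\varphi-Q_s^*\varphi|)+(\pi_s,|K_s\varphi-K_s^*\varphi|)\to0 \tag{3}$$
*in probability. Then, for bounded measurable $f$ and $\bar f=f-(\pi_t,f)$, the variable $\sqrt N(\pi_t^N,\bar f)$ converges in law to a centred normal with variance*
$$(\pi_t,\bar f^2)+\sum_{s=1}^t\Big(\pi_s,\;G_s^*\,\big(K_s^*Q_{s+1}^*K_{s+1}^*\cdots Q_t^*K_t^*\bar f\big)^2\Big). \tag{4}$$

No rate is required in (3). The variance (4) is also that of the non-adaptive algorithm, which satisfies the hypotheses trivially.

### 4.3 Optimality

**Theorem 3.** *(a) For each $t\ge1$ there are a model, a function $f$ with $\|f\|\le1$, and $c_t'>0$ with the following property. For all $N\ge2$ and $\lambda_1,\dots,\lambda_t\in[1,N]$, some algorithm with a non-adaptive importance step and multinomial selection satisfies Assumptions 1–3 with*
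$$B=1,\qquad \varepsilon_{3s}=4\lambda_s/N,\qquad \kappa_{3s}=6\lambda_s,$$
*and has*
$$E\Big[\big((\pi_t^N,f)-(\pi_t,f)\big)^2\Big]\ge c_t'\min\Big\{1,\ \frac1N+\Big(\frac{\lambda_1\cdots\lambda_t}{N}\Big)^2\Big\}.$$

*(b) Replace Step 2 and Assumption 3 by the condition of Crisan and Doucet on the offspring numbers $N^{(i)}$,*
$$E\Big|\sum_i(N^{(i)}-Nw_i)q_i\Big|^2\le 2N\max_iq_i^2\qquad(q\in\mathbb R^N), \tag{5}$$
*required conditionally on the particles. Then there is an algorithm satisfying Assumptions 1 and 2, with $\Delta_1=O(1/N)$, for which $(\pi_1^N,f)$ fails to converge in probability to $(\pi_1,f)$ for some bounded $f$.*

In part (a), $\Delta_t$ equals $\lambda_1\cdots\lambda_t/N$ up to factors depending only on $t$. Theorem 1 therefore gives the worst-case order for all these parameter values.

## 5 Application

### 5.1 Model and algorithms

Take any model, any fixed importance kernels with bounded weights, and multinomial selection. We consider two choices for the MCMC step at each time $s$.

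**Ensemble moves.** Let $K_{s,z}$, $z\in E_s^k$, be any measurable family of $\pi_s$-invariant kernels. Each particle draws $k$ partners $z$, uniformly with replacement from the selected population, and moves by $K_{s,z}$. All particles move simultaneously.

This gives versions of the stretch move of Goodman & Weare (2010) and, with a random sign on the difference vector, of the differential evolution move of ter Braak (2006). It also allows a Metropolis–Hastings proposal fitted to the partners by an arbitrary, possibly discontinuous, rule.

**Density estimation moves.** Let $y$ be a block of $d$ coordinates of the path, such as its most recent states. After a fixed change of variables, regard $y$ as a point of the torus $[0,1)^d$. Assume that under $\pi_s$ it has a conditional Lebesgue density given the other coordinates.

Update $y$ by a Metropolis–Hastings step with the independent proposal
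$$q(y)=\frac12+\frac1{2Nh^d}\sum_{j=1}^N\mathbf 1\{|y-y^j|_\infty\le h/2\},\qquad 0<h\le1,$$
where $y^j$ is the block of the $j$th selected particle. Delyon & Portier (2021) study related mixtures as importance distributions.

### 5.2 Convergence results

**Corollary 1.** *Let $\|f\|\le1$.*

*(a) For ensemble moves, the mean square error at time $t$ is at most*
$$c\,(N^{-1}+k^{2t}N^{-2}),$$
*where $c$ depends only on $t,B$. For fixed $k$ and fixed families $K_{s,z}$, Theorem 2(b) applies with $K_s^*=\int K_{s,z}\,\pi_s^{\otimes k}(dz)$.*

*(b) For density estimation moves, the mean square error at time $t$ is at most*
$$c\,\big(N^{-1}+(Nh^d)^{-2}\big),$$
*where $c$ depends only on $t,B,d$. If $h\to0$ and $Nh^{2d}\to\infty$, Theorem 2(b) applies. The limiting move has proposal $(1+p_s)/2$, where $p_s$ is the marginal density of the block under $\pi_s$.*

The second algorithm is thus consistent whenever $Nh^d\to\infty$, and keeps the Monte Carlo rate whenever $h^d\ge N^{-1/2}$. Neither conclusion requires smoothness of the posterior.

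## 6 Discussion

Under Assumptions 1–3, adaptation adds at most a multiple of $\Delta_t^2$ to the usual bound on the mean square error. The sensitivity of a stage enters $\Delta_t$ once, whereas influences compound over stages. This is why strongly localized rules, such as density estimates, remain accurate over several steps.

The horizon is fixed, and $c_t$ may grow exponentially with $t$. Continuity in total variation is too strong for most fitted deterministic transport maps. Residual, stratified and systematic selection are not covered by Assumption 3. Theorem 3(b) does not show that these schemes fail, but any extension to them must use more than (5).

## A Proofs of Lemmas and Theorems

We first record an inequality on the discrete cube. It is a version, with increments bounded in $L^p$, of the inequalities of Feldman & Vondrák (2018) and Bousquet, Klochkov & Zhivotovskiy (2020). The proof follows the latter paper.

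Identify signs with $\pm1$. Let $\partial_ju$ be half the difference between the values of $u$ at $\sigma_j=1$ and at $\sigma_j=-1$.

**Lemma 4.** *Let $\sigma$ be uniform on $\{-1,1\}^N$ and independent of a random element $\omega$. Let $u_i=u_i(\sigma,\omega)\in L^p$, and put $U=N^{-1}\sum_i\sigma_iu_i$ and $\beta_p=\max_{i,j}\|\partial_ju_i\|_p$. Then*
$$\|U\|_2\le\frac1N\Big(\sum_iEu_i^2\Big)^{1/2}+2\beta_2,\qquad \|U\|_p\le C\Big(\frac{\max_i\|u_i\|_p}{\sqrt N}+\beta_p\log N\Big).$$

**Proof.** Let $v_i$ be the average of $u_i$ over $\sigma_i$. Then $\sigma_iu_i=\sigma_iv_i+\partial_iu_i$, and the terms $\partial_iu_i$ contribute at most $\beta_p$ to $\|U\|_p$. For $i\ne j$, averaging over $\sigma_i$ and $\sigma_j$ gives
$$E[\sigma_iv_i\,\sigma_jv_j]=E[\partial_jv_i\,\partial_iv_j]\le\beta_2^2 .$$
Since $Ev_i^2\le Eu_i^2$, the first bound follows.

For the second bound, recall that martingale differences satisfy $\|\sum_k\xi_k\|_p^2\le C\sum_k\|\xi_k\|_p^2$, by the Burkholder and Minkowski inequalities. For $0\le l\le l_*=\lceil\log_2N\rceil$, split $\{1,\dots,N\}$ into consecutive blocks of length $2^l$, the last possibly shorter. Let $v_i^l$ be the average of $u_i$ over the signs in the level-$l$ block containing $i$. Then $v_i^0=v_i$. Also $v_i^{l_*}$ does not depend on $\sigma$, so
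$$\Big\|\sum_i\sigma_iv_i^{l_*}\Big\|_p\le C\sqrt N\max_i\|u_i\|_p.$$

The difference $v_i^l-v_i^{l+1}$ is a sum of at most $2^l$ martingale differences, each of norm at most $\beta_p$. It does not depend on the signs in the level-$l$ block $I$ containing $i$. Two applications of the martingale inequality give
$$\Big\|\sum_{i\in I}\sigma_i(v_i^l-v_i^{l+1})\Big\|_p\le C2^l\beta_p .$$
Sum over the at most $2N2^{-l}$ blocks and over $l<l_*$. ■

We also use the following consequence of the triangle inequality. For probability measures $P,P'$ and functions $0\le G,G'\le B$,
$$(P,|G-G'|)\le\|GP-G'P'\|+B\|P-P'\|. \tag{6}$$

**Proof of Lemma 1.** Any finite family of probability measures $P_a$ has a coupling $(V_a)$ with
$$\Pr(V_a\ne V_b)\le\|P_a-P_b\|\quad\text{for all }a,b \tag{7}$$
(Kleinberg & Tardos, 2002; Angel & Spinka, 2019). We recall the construction. Let $\nu=\sum_aP_a$ and $p_a=dP_a/d\nu\le1$. Draw independent points $(Y_k,U_k)$ from the normalized product of $\nu$ and Lebesgue measure on $[0,1]$. Let $V_a$ be the first $Y_k$ with $U_k\le p_a(Y_k)$.

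Then $V_a$ has law $P_a$. Also $V_a=V_b$ if the first point below $\max(p_a,p_b)$ lies below $\min(p_a,p_b)$. This fails with probability $(\nu,|p_a-p_b|)/(\nu,\max(p_a,p_b))$, which proves (7). The densities can be chosen measurably in any parameters.

At each stage after $n$, apply this coupling to the $2^N$ laws of particle $i$, independently over $i$. At selection stages, apply it to the ancestor indices. Every run then has the correct law.

Fix neighbours $\sigma,\sigma'$, and let $d_m=\#(H_m^\sigma,H_m^{\sigma'})$. At an importance stage, let $e_m$ be the $\ell^1$ distance between the two vectors of values $(G_s^H(\tilde x_s^i))_{i\le N}$. At other stages put $e_m=0$. Let $b_m=1+d_m+e_m$, so that $b_n\le2+B$.

For $m>n$, condition on all the runs up to stage $m-1$. Then $d_m-d_{m-1}+e_m$ is a sum of $N$ independent variables with values in $[0,1+B]$. We claim that its mean is at most $C\kappa_mb_{m-1}$.

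- At an MCMC stage, this follows from (1) and (7).
- At an importance stage, (1) and (7) bound the contribution of the indices where the two particles differ. Where they agree, the expected weight difference is at most the left side of (6). Its sum over $i$ is again bounded by (1).
- At a selection stage, the protected weights have total at least $N/2$ before normalization. Hence $Nw_j\le2B+1$ and $N\sum_j|w_j-w'_j|\le8e_{m-1}$. Two offspring differ only if their ancestor indices differ, or if the common index carries different particles. The mean is therefore at most $8Le_{m-1}+(2B+1)d_{m-1}$.

By Rosenthal's inequality, such a sum with mean $\mu$ has $L^p$ norm at most $C(1+\mu)$. Thus $\|b_m\|_p\le C\kappa_m\|b_{m-1}\|_p$, and so $\|d_m\|_p\le C\prod_{l=1}^m\kappa_l$ for $m\ge n$. For $m<n$ we have $d_m=0$. Since $D(H^\sigma,H^{\sigma'})=\sum_m\varepsilon_md_{m-1}$, the result follows. ■

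**Proof of Lemma 2.** Given $H_{n-1}$, let $\hat Z_n$ be a copy of $Z_n$ independent of the run, and define $\hat\eta_n$ from it. Then $(m_n,\psi)=E[(\hat\eta_n,\psi)\mid H_{3t}]$. By Jensen's inequality it suffices to bound $(\eta_n-\hat\eta_n,\psi)$.

We use a symmetrization in the form employed by Steinke & Zakynthinou (2020). Given $H_{n-1}$, draw two independent copies $z^+,z^-$ of $Z_n$, and construct the runs of Lemma 1. Then draw an independent uniform $\sigma$. The particles of $Z_n$ are conditionally independent, so $(H^\sigma,z^{-\sigma})$ has the law of $(H_{3t},\hat Z_n)$. Hence $(\eta_n-\hat\eta_n,\psi)$ has the law of $N^{-1}\sum_i\sigma_iu_i$, where
$$u_i=\gamma_n(z_i^+)\,\psi(H^\sigma;z_i^+)-\gamma_n(z_i^-)\,\psi(H^\sigma;z_i^-).$$

The function $\gamma_n\le B$ does not depend on $\sigma$. Stability and Lemma 1 therefore give $\|\partial_ju_i\|_p\le C\Delta_t$ for all $i,j$. Also $|u_i|\le2B$, and
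$$N^{-1}\sum_iEu_i^2\le2B\,E[(\eta_n+m_n,\psi^2)].$$
Both claims now follow from Lemma 4. ■

**Proof of Lemma 3.** We use induction on $n$, simultaneously for all stable functions. By Lemma 2 it suffices to bound $(m_n-\pi_s,\psi)$, which vanishes for $n=0$.

At an importance stage, $m_n=\eta_{n-1}Q_s$. Assumption 1 holds for every history, so on each realization
$$(m_n-\pi_s,\psi)=(\eta_{n-1}-\pi_{s-1},Q_s\psi).$$
By (1), the function $Q_s\psi$ is $(B+1)$-stable, and the induction hypothesis applies. At an MCMC stage, likewise,
$$(m_n-\pi_s,\psi)=(\eta_{n-1}-\pi_s,K_s\psi),$$
and $K_s\psi$ is 2-stable.

At a selection stage, $m_n=\eta_{n-1}/\bar G_s$ if $\bar G_s\ge1/2$, and $\|m_n-\eta_{n-1}\|\le3/2$ otherwise. In both cases $\|m_n-\eta_{n-1}\|\le3|\bar G_s-1|$. Since $\bar G_s-1=(\eta_{n-1}-\pi_s,1)$,
$$|(m_n-\pi_s,\psi)|\le|(\eta_{n-1}-\pi_s,\psi)|+3|(\eta_{n-1}-\pi_s,1)|.$$
The induction hypothesis bounds both terms. ■

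**Proof of Theorem 1.** A deterministic $f$ is $\|f\|$-stable, so Lemma 3 gives the bounds for the protected algorithm. Run the two algorithms with the same random numbers. They agree unless the protected run has $\bar G_s<1/2$ for some $s\le t$. By Lemma 3 and Markov's inequality, this event has probability at most $Cr_p^p$. It adds at most $C\|f\|r_p$ to the $L^p$ error.

For the last assertion, take $\kappa_n=\lambda_n+2+2B$ at the importance and MCMC stages. ■

**Proof of Theorem 2.** (a) For large $p$, the sequence $r_p^p$ is summable in $N$. Apply Theorem 1, Markov's inequality and the Borel–Cantelli lemma. Weak convergence follows by using a countable convergence-determining family of functions.

(b) The two algorithms agree with probability tending to one, so we work with the protected one. Define backwards
$$\varphi_{3t}=\bar f,\qquad \varphi_{3s-1}=\varphi_{3s-2}=K_s\varphi_{3s},\qquad \varphi_{3s-3}=Q_s\varphi_{3s-2}.$$
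Define deterministic functions $\varphi_n^*$ in the same way from the limiting kernels. All these functions are $C$-stable. By Assumption 1, each has mean zero under the corresponding $\pi_s$.

On the event that every $\bar G_s\ge1/2$, the formulas for $m_n$ in the proof of Lemma 3 give
$$(\pi_t^N,\bar f)=\sum_{n=0}^{3t}A_n\,(\eta_n-m_n,\varphi_n),\qquad A_n=\prod_{\substack{1\le s\le t\\3s-1>n}}\bar G_s^{-1}. \tag{8}$$
Each $A_n$ tends to one in probability.

Let $\psi_n=\varphi_n-\varphi_n^*$. By Assumption 1, $Q_s$ and $K_s$ are contractions between the relevant $L^1$ spaces. Backward induction and (3) then give $(\pi_s,|\psi_n|)\to0$ in probability. The function $\psi_n^2$ is $C$-stable, so Lemmas 2 and 3 imply $E[(\eta_n+m_n,\psi_n^2)]\to0$. By (2), $\sqrt N(\eta_n-m_n,\psi_n)\to0$ in $L^2$.

It remains to study $W_n=\sqrt N(\eta_n-m_n,\varphi_n^*)$. This variable is $H_n$-measurable. Given $H_{n-1}$, it is a sum of independent centred terms bounded by $CN^{-1/2}$. At importance, selection and MCMC stages, its conditional variance is respectively
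$$\big(\eta_{n-1},Q_s(G_s\varphi_n^{*2})-(Q_s\varphi_n^*)^2\big),\qquad (m_n,\varphi_n^{*2})-(m_n,\varphi_n^*)^2,\qquad \big(\eta_{n-1},K_s\varphi_n^{*2}-(K_s\varphi_n^*)^2\big).$$
All the integrands are $C$-stable. For $Q_s(G_s\varphi_n^{*2})$, this follows from (1), (6) and
$$\|G^2P-G'^2P'\|\le2B(P,|G-G'|)+B^2\|P-P'\|.$$

By Lemmas 2 and 3 and by (3), the conditional variances converge in probability to
$$\begin{aligned}
v_{3s-2}&=(\pi_s,G_s^*\varphi_{3s-2}^{*2})-(\pi_{s-1},\varphi_{3s-3}^{*2}),\\
v_{3s-1}&=(\pi_s,\varphi_{3s-1}^{*2}),\\
v_{3s}&=(\pi_s,\varphi_{3s}^{*2})-(\pi_s,\varphi_{3s-1}^{*2}),
\end{aligned}$$
and $W_0$ has variance $v_0=(\pi_0,\varphi_0^{*2})$. A Taylor expansion gives $E[e^{i\theta W_n}\mid H_{n-1}]\to e^{-\theta^2v_n/2}$ in $L^1$. By successive conditioning, the $W_n$ converge jointly to independent centred normals with variances $v_n$. These variances sum to (4), and (8) completes the proof. ■

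**Proof of Theorem 3(a).** Take a static signal and uninformative observations, so that $G_s=1$ and $\Xi_s$ is the identity. A state is
$$x=(a,v^1,\dots,v^{t-1},b)\in[0,1]\times(\mathbb R/\mathbb Z)^{t-1}\times\{0,1\},$$
every $\pi_s$ is uniform, and $f(x)=b$. We call $a$ the *label*. The particles with a given label form a *family*. In this proof, $c$ denotes positive constants depending only on $t$.

Put $\Lambda_s=\lambda_1\cdots\lambda_s$ and $\Lambda_0=1$. If $\Lambda_t\le\sqrt N$, take identity MCMC kernels. Conditioning on the initial population shows that the mean square error is at least $1/(4N)$, which suffices. Otherwise, decrease the $\lambda_s$ if necessary so that $\Lambda_t$ is replaced by $\min(\Lambda_t,N)$. It is then enough to produce a bias of at least $c\Lambda_t/N$.

*The kernels.* Fix a Borel injection that codes finite subsets of $[0,1]$ as points of $\mathbb R/\mathbb Z$. For a label $a$ present in the current population, let $A_0(a)=\{a\}$. For $1\le s<t$, let $A_s(a)$ be the union of the sets whose codes occur as a difference of $v^s$-coordinates within family $a$.

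To perform $K_s$, choose each present label independently with probability $\lambda_s/N$. Let $U$ be the union of the sets $A_{s-1}(a)$ over the chosen labels. Then proceed as follows.

- If $s<t$, toss a fair coin and, on heads, add the code of $U$ to $v^s$.
- If $s=t$, set $b=1$ if the particle's own label belongs to $U$.

For a frozen population, the first kind of move is a random translation independent of $x$. The second acts only on finitely many labels, which form a null set. Both therefore preserve $\pi_s$. Replacing one particle affects at most two families, so (1) holds with $\varepsilon_{3s}=4\lambda_s/N$ and $\kappa_{3s}=6\lambda_s$.

*The bias.* Call an initial particle *good* if:

- it has exactly two offspring at the first selection;
- each member of its family has exactly one offspring at every later selection;
- at each time $s<t$, exactly one member, called the *writer*, tosses heads.

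At time $t$, call the member with the smaller index the writer. A given particle is good with probability at least $(4e)^{-1}(4e^2)^{-(t-1)}$. Hence, with probability at least $c$, there are $g\ge cN$ good families. Condition on the labels, the genealogy and the coins, on this event.

For good labels, write $a\to_sa'$ if the writer of $a$ chooses $a'$ at time $s$. These events are independent and have probabilities $\lambda_s/N$. The two members of a good family have equal $v^s$-coordinates before move $s$. So, for $s<t$, the set $A_s(a)$ read at time $s+1$ contains the writer's set $U$ from time $s$.

Fix a good label $a$. Let $V_0=\{a\}$, and let $V_s$ be the set of good labels with an arrow $\to_s$ into $V_{s-1}$. By induction, for $s<t$ and $a'\in V_s$, the set $A_s(a')$ read at time $s+1$ contains $a$.

Given $V_{s-1}$, the size $|V_s|$ is binomial with parameters $g$ and $1-(1-\lambda_s/N)^{|V_{s-1}|}$. If $|V_{s-1}|\ge c\Lambda_{s-1}$, its mean $\mu$ is at least $c\Lambda_s$, because $\Lambda_s\le N$. Since $\Lambda_s\ge1$, the Paley–Zygmund inequality gives
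$$\Pr\big(|V_s|\ge\mu/2\mid V_{s-1}\big)\ge\frac{\mu}{4(1+\mu)}\ge c .$$
Thus $|V_{t-1}|\ge c\Lambda_{t-1}$ with probability at least $c$. On that event, $a$ has an arrow $\to_t$ into $V_{t-1}$ with probability at least $c\Lambda_t/N$, and its writer then sets $b=1$.

The expected fraction of particles that execute this instruction is therefore at least $c\Lambda_t/N$. Whether a particle does so is independent of the initial bits. The bias is half this fraction. ■

**Proof of Theorem 3(b).** Take a static, uniformly distributed state $(u,b)\in\{0,1\}^{\mathbb N}\times\{0,1\}$, constant weights, and even $N$. Let $r=\lceil3\log_2N\rceil$. For $\theta\in\{0,1\}^r$, write $\langle\theta,u\rangle=\sum_{l\le r}\theta_lu_l$ modulo 2.

*Selection.* Draw $\theta$ uniformly and group the particles in consecutive pairs. In each pair, keep two copies of the first particle if it satisfies $b=\langle\theta,u\rangle$, and two copies of the second otherwise. If the length-$r$ prefixes of the $N$ sequences $u$ are not all distinct and nonzero, use independent fair choices instead. This exception has probability at most $1/N$.

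Given the particles, the $N/2$ choices are fair and pairwise independent. Hence the left side of (5) equals $\sum_j(q_{2j-1}-q_{2j})^2$, and (5) holds.

*The move.* Let $F(\theta')$ be the fraction of selected particles with $b=\langle\theta',u\rangle$. Let $\theta^*$ maximize $F$, and let $\Gamma$ be the gap between its two largest values, counted with multiplicity. With probability $\Gamma$, replace $b$ by $b+\langle\theta^*,u\rangle$ modulo 2.

For a frozen population this preserves the uniform law. The probability of using a given $\theta'$ is $(F(\theta')-\max_{\theta''\ne\theta'}F(\theta''))^+$. It changes by at most $2/N$ when one particle is replaced, and it is nonzero for at most one $\theta'$. So (1) holds with $\varepsilon_3=8/N$ and $\kappa_3=10$.

*The limit.* The exception in the selection rule does not affect limits in probability, so we may ignore it. Given $\theta$, the pairs are independent. The mean of $F(\theta)$ is $3/4$, and the mean of $F(\theta')$ is $1/2$ for $\theta'\ne\theta$. Hoeffding's inequality and a union bound over $2^r\le2N^3$ values show that all deviations from these means tend to zero uniformly, in probability.

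Thus $\theta^*=\theta\ne0$ with probability tending to one, and $\Gamma\to1/4$. After the move, the fraction of particles with $b=0$ has conditional mean $\Gamma F(\theta^*)+(1-\Gamma)F(0)$ and conditional variance at most $1/N$. It converges in probability to $9/16$, whereas its target value is $1/2$. ■

**Proof of Corollary 1.** (a) A given particle is among the $k$ partners with probability at most $k/N$. Hence $\varepsilon_{3s}=2k/N$ is admissible, and Theorem 1 gives the bound.

To check (3), fix $x$ and $\varphi$, and put $F(z)=K_{s,z}\varphi(x)$ and $\eta=\eta_{3s-1}$. Then
$$K_s\varphi(x)-K_s^*\varphi(x)=\sum_{j=1}^k(\eta-\pi_s,\psi_j),$$
where $\psi_j$ is $F$ integrated against $\eta$ in its first $j-1$ arguments and against $\pi_s$ in its last $k-j$. Each $\psi_j$ is $\|\varphi\|$-stable. For the protected algorithm, Lemma 3 shows that the sum tends to zero in $L^2$, uniformly in $x$. Integrating over $x$ gives (3). The original algorithm agrees with the protected one with probability tending to one.

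(b) Replace one selected particle, changing $q$ to $q'$. The density of an accepted move from $y$ to $z$ is $\min\{q(z),q(y)R\}$, where the ratio $R$ of target densities does not depend on the population. For $0<b'\le b$,
$$0\le\min(a,bR)-\min(a,b'R)\le a(b-b')/b .$$
Taking the rejection probability into account, we obtain
$$\|K_s^H(x,\cdot)-K_s^{H'}(x,\cdot)\|\le2\int|q-q'|+\frac{2|q(y)-q'(y)|}{\max(q(y),q'(y))}\le\frac2N+\frac{2\cdot\mathbf 1_J(y)}{Nh^d+n(y)}. \tag{9}$$
Here $J$ is the union of the two boxes of side $h$ centred at the old and new positions. The number $n(y)$ counts the unchanged particles within distance $h/2$ of $y$. Thus $\varepsilon_{3s}=4/(Nh^d)$ is admissible.

To bound the influence we use a covering argument familiar from kernel regression (Devroye & Wagner, 1980). Cover $J$ by $2^{d+1}$ boxes of side $h/2$. Within one such box, the values $1/n(y^i)$ of the unchanged particles sum to at most one. Summing (9), and adding 2 for the replaced particle, gives $\kappa_{3s}=4+2^{d+2}$. Hence $\Delta_t\le c/(Nh^d)$, and Theorem 1 gives the bound.

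Now suppose $h\to0$ and $Nh^{2d}\to\infty$, so that $\sqrt N\Delta_t\to0$. Theorem 1 also applies to the selected population, by taking the last move to be the identity. Let $q_h$ be defined as $q$, with the empirical measure replaced by $\pi_s$. Then
$$E\int|q-q_h|\le c\,h^{-d}\big(N^{-1/2}+(Nh^d)^{-1}\big)\to0 .$$
Also $q_h\to q^*=(1+p_s)/2$ in $L^1$, because box averages form an approximate identity.

Apply the first inequality of (9) with $q^*$ in place of $q'$, and integrate against $\pi_s$. The ratio in that inequality is at most $\min(1,2|q-q^*|)$, and $p_s$ is integrable. The integral therefore tends to zero in probability, which proves (3). ■
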